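# Online Learning with Feedback Graphs: How Much of the Graph Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider adversarial online learning with $K$ actions and feedback graphs of independence number at most $\alpha$. The minimax regret is $\tilde\Theta(\sqrt{\alpha T})$ if each graph is disclosed after its round. Cohen, Hazan and Koren (2016) proved that it rises to $\Theta(\sqrt{KT})$ if the graphs stay hidden. We determine how much disclosure is needed. After acting, our learner may ask for the out-neighborhoods of $m$ vertices, which reveal no further losses. For $T\ge\alpha$, the minimax regret is then, up to subpolynomial factors,
$$\sqrt{\alpha T}+e^{-\Theta(m/\alpha)}\min\{T,\sqrt{KT}\}.$$
For undirected graphs we find an exact threshold. With $\alpha-1$ queries per round the learner attains the optimal regret for known graphs, up to a constant. With $\alpha-2$ queries and fixed $\alpha$, the regret grows polynomially with $K$. We also characterize the regret under batched queries and under a total query budget. The upper bounds rest on an exactly unbiased importance weight that is computed without knowing the observation probabilities.

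## 1 Introduction

An online learner picks one of $K$ actions in each of $T$ rounds and pays a loss fixed by an adversary. She aims for small regret against the best single action. How small it can be depends on what she observes.

Mannor and Shamir (2011) described the observations by a directed *feedback graph* $G_t$ on the actions: playing $u$ reveals the losses of the out-neighbors of $u$. A clique gives full information, and a graph with only self-loops gives the bandit problem. When all independence numbers are at most $\alpha$, the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$ (Alon et al., 2013, 2015; Kocák et al., 2014). Sharper bounds are $O(\sqrt{\alpha T\log^3K})$ for directed graphs (Zimmert and Lattimore, 2019) and $O(\sqrt{\alpha T(1+\log(K/\alpha))})$ for undirected graphs (Eldowa et al., 2023). The latter is optimal (Chen et al., 2024).

These algorithms divide each observed loss by the probability of observing it. That probability depends on edges leaving actions that were not played, so computing it may require the whole graph. Cohen et al. (2016) asked whether the graph can be dispensed with. They showed that it can for stochastic losses. For adversarial losses they proved that hiding the graphs forces regret $\Omega(\sqrt{KT})$, already for $\alpha\le9$ and $T\ge K^2$.

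The adversarial theory thus covers two extremes, and a learner may well be between them. Suppose that offering a promotion to one member of a social network reveals how that member's currently active contacts respond. Fetching another member's contact list is cheap, although it says nothing about responses. Fetching the entire network after every offer is not feasible. How many lists must be fetched before the side observations become useful?

### 1.1 Our contributions

We let the learner *query* a vertex after she acts. She receives its out-neighborhood in the current graph, and no losses. With no queries this is the model of Cohen et al. With $K-1$ queries it is the model in which the graph is disclosed.

Our first result is that $2\alpha$ queries per round in expectation, and $O(\alpha\log K)$ in the worst case, recover the bound of Zimmert and Lattimore. The losses and graphs may be arbitrary, and arbitrarily correlated. More generally, the price of hiding the graphs falls by a constant factor with every $\alpha$ queries, and we prove that it cannot fall faster.

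For undirected graphs, $\alpha-1$ queries give the optimal regret up to a universal constant. One query fewer makes the dependence on $K$ polynomial instead of logarithmic.

We also show that the queries must be adaptive. If they are asked all at once, then for long horizons and $\alpha\ll K$ the learner needs $\tilde\Omega(K)$ of them. Our bounds cover every number of batches, and also a total budget that the learner may spread over the rounds.

Finally, we allow missing self-loops. Cohen et al. showed that hidden strongly observable graphs can be unlearnable. One query per round makes them learnable, whereas general observable graphs require all $K-1$ queries.

### 1.2 Additional related work

Earlier positive results for hidden graphs make statistical assumptions, either on the losses (Cohen et al., 2016; Lykouris et al., 2020) or on the graphs (Kocák et al., 2016; Esposito et al., 2022). Recent small-loss bounds (Zhang et al., 2026) assume a known graph. In prediction with limited advice (Seldin et al., 2014), additional queries return losses rather than edges. We know of no earlier analysis of the query model studied here.

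Our covering process is a weighted form of the AlphaSample procedure of Cohen et al., run inside one graph rather than across rounds. On undirected graphs it is a weighted form of the pivot process of Ailon et al. (2008). Estimating inverse probabilities by sampling is the idea of geometric resampling (Neu and Bartók, 2016). That method draws its samples independently, so our lower bound for a single batch applies to it. One of our lower bounds uses Chebyshev moment matching, as in Wu and Yang (2019).

## 2 Setup and Main Results

Let $V=\{1,\dots,K\}$, with $K,T\ge2$ and $1\le\alpha\le K$ known to the learner. Before the game, the environment fixes losses $\ell_1,\dots,\ell_T\in[0,1]^V$ and directed graphs $G_1,\dots,G_T$ on $V$. A set is independent if no edge joins two distinct members, and each $G_t$ has independence number at most $\alpha$. Until Section 5, every vertex has a self-loop. The *row* of a vertex $u$ is $N(u)=\{i:u\to i\}$.

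In round $t$ the learner plays $v_t$ and sees its row in $G_t$, together with the losses of the actions in that row. She may then query other vertices and receive their rows in $G_t$. Her regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(v_t)-\min_{i\in V}\sum_{t=1}^T\ell_t(i).$$

A learner with *$b$ batches of size $s$* asks at most $s$ queries at a time, at most $b$ times per round. A learner with *$m$ queries* has $b=m$ and $s=1$. A learner with *budget $Q$* asks at most $Q$ queries in expectation over the whole game, against every environment.

Two baselines hold regardless of the queries. A bandit algorithm has regret $O(\sqrt{KT})$ (Audibert and Bubeck, 2009). For $T\ge\alpha$, every learner has worst-case regret $\Omega(\sqrt{\alpha T})$, because $\alpha$ fixed disjoint cliques simulate an $\alpha$-armed bandit (Auer et al., 2002).

Constants are universal unless stated otherwise, and tildes in our results hide powers of $\log K$. All lower bounds refer to the worst-case environment.

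### 2.1 Main results

We begin with the upper bound for directed graphs.

**Theorem 1.** *Let $b\ge0$, $s\ge1$ and $\rho=(1+\frac{s}{2\alpha})^{-b}$. With $b$ batches of size $s$, Algorithm 1 has regret*
$$O\Big(\sqrt{\alpha T\log^3K}+\min\big\{\rho T,\ \sqrt{\rho KT\log K}\big\}\Big).$$
*If $s=1$, it asks at most $2\alpha$ queries per round in expectation, whatever the value of $b$.*

With $m$ queries we have $\rho\le e^{-m/(3\alpha)}$. The next theorem shows that this is the right form of decay.

**Theorem 2.**

*(a) Every learner with $m$ queries has regret at least*
$$\exp\Big(-\frac{5m}{\alpha}-O\big(\sqrt{\log\min\{K,T\}}\big)\Big)\cdot\min\{T,\sqrt{KT}\}.$$
*For $\alpha=1$ the $O(\cdot)$ term can be replaced by a constant.*

*(b) If $\alpha\ge3$ and $T\ge K^3$, every learner with $b$ batches of size $s$ has regret*
$$\Omega\Big(\sqrt{\big(1+\tfrac{s}{\alpha-2}\big)^{-b}KT}\Big).$$

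For undirected graphs we can locate the threshold exactly.

**Theorem 3.** *Suppose that all graphs are undirected.*

*(a) With $\alpha-1$ queries, regret $2\sqrt{2e\,\alpha T(2+\ln(K/\alpha))}$ is achievable.*

*(b) If $\alpha\ge2$ and $T\ge K^2$, every learner with $\alpha-2$ queries has regret at least $c_\alpha K^{1/6}\sqrt T$, where $c_\alpha>0$ depends only on $\alpha$.*

*(c) There is a constant $C$ such that, if $\alpha\ge C(m+1)\log^5K$, every learner with $m$ queries has regret $\Omega(\min\{T,\sqrt{KT/(m+1)}\})$.*

Our last main result concerns a total budget.

**Theorem 4.** *For $\alpha\ge2$ and $T\ge K^3$, the minimax regret with budget $Q>0$ is*
$$\tilde\Theta\Big(\min\Big\{\sqrt{KT},\ \sqrt{\alpha T}+\frac{\alpha T}{\sqrt Q}\Big\}\Big).$$

Results for graphs without self-loops appear in Section 5.

### 2.2 Discussion of the results

The independence number has two roles. It sets the regret when the graph is known, and it sets the number of rows that must be read to achieve that regret. Theorems 1 and 2(a) give the formula in the abstract. For long horizons, Theorems 1 and 2(b) match up to logarithms and a constant factor in the batch size. Even without queries, Theorem 2(a) strengthens the lower bound of Cohen et al., since it holds for $\alpha=1$ and every horizon.

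Direction matters. For fixed $\alpha$ and long horizons, a constant number of queries gives $\tilde O(\sqrt T)$ regret on undirected graphs. Directed graphs require a per-round limit of $\Theta(\log K)$.

Some gaps remain. We do not determine the constant multiplying $m/\alpha$, the logarithmic factors for directed graphs, or the exact power of $K$ just below the undirected threshold.

## 3 Lower Bounds for Few Queries

As in Cohen et al. (2016), we correlate the loss of a secret best action with a random graph. We first reduce regret to a question about a single round.

A *planted graph* is a random pair $(G,\psi)$ with finitely many values, where the coordinates of $\psi\in[-1,1]^V$ have a common mean $\mu>0$. If action $i$ is the best one, its advantage in a round will be proportional to $\psi_i$.

An *exploration* reads the row of a fixed vertex $v$, and then reads further rows by a deterministic adaptive rule. A vertex whose row is read is *examined*. The *leakage* of the exploration is
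$$\mathbb E\sum_{i\in N(v)}\bar\psi_i^{\,2},\qquad\text{where }\ \bar\psi_i=\mathbb E[\psi_i\mid\text{rows read}].$$
Once the learner's random seed, the past and the current loss vector are fixed, her behavior in a round is an exploration.

**Lemma 5.** *Draw the graphs independently from a planted graph of mean $\mu$, and let all losses be independent fair bits. Suppose that the expected leakages of the learner's $T$ explorations sum to at most $J$. Then, for some losses and some graphs in the support,*
$$R_T\ge\frac{\mu T}{32}\min\{1,\sqrt{K/J}\}.$$

The proof is in Section 6.1. We use two facts throughout. First, conditioning $\bar\psi$ on additional information can only increase the leakage, by Jensen's inequality. Second, adaptivity does not affect posteriors, because a given transcript occurs exactly when its rows have the stated contents.

### 3.1 Long horizons

Arrange $V$ uniformly at random into $k$ labeled, ordered and possibly empty lists. Put $u\to i$ if $i$ is at or after $u$ in the same list. The independence number is at most $k$. Let $\psi_i=1$ if $i$ is the head of a list, and $\psi_i=0$ otherwise. A head is observed only by itself, so the learner must find out whether the action she played was a head.

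A uniform arrangement of $n$ items can be built by inserting them one at a time, and the last item has $n+k-1$ possible positions. Hence
$$\Pr[\text{a given item heads a given list}]=\frac1{n+k-1},\qquad\Pr[\text{a given list is empty}]=\frac{k-1}{n+k-1}.\tag{1}$$
In particular, $\mu=k/(K+k-1)$.

**Lemma 6.** *For $3\le k\le K$, an exploration with $b$ batches of size $s$ has leakage at most $4\mu^2(1+\frac s{k-2})^b$.*

*Proof.* For every examined vertex, disclose the label of its list and the ordered tail that starts at it. At any time the disclosed information consists of one tail per list. Let $n$ be the number of vertices outside these tails. Conditionally, these vertices form a uniform arrangement into $k$ lists.

No member of $N(v)$ other than $v$ can be a head, so the leakage is $\mathbb E\bar\psi_v^2$. For $v$ to be a head, the undisclosed part of its list must be empty. By (1),
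$$\bar\psi_v\le\frac{k-1}{n+k-1}.\tag{2}$$
Put $\Phi=1/(n+k-2)$. Then
$$\mathbb E\bar\psi_v^2=\mathbb E[\psi_v\bar\psi_v]\le\mu k\,\mathbb E[\Phi_{\rm final}\mid\psi_v=1].$$

By symmetry, condition from now on that $v$ heads list 1. The undisclosed vertices then form a uniform arrangement into the other $k-1$ lists. By (1), the undisclosed part of list 2 is empty with conditional probability $(k-2)\Phi$.

Before the row of $v$ is read, list 2 is empty with probability $(k-1)/(K+k-2)$. Hence, after that row is read,
$$\mathbb E\Phi=\frac{k-1}{(k-2)(K+k-2)}\le\frac2K.$$

Now consider a batch that contains $s'\le s$ distinct undisclosed vertices. Its other queries reveal nothing new. After the batch, the undisclosed part of list 2 is empty exactly when it was already empty or its head was queried. By (1), this has probability $(k-2+s')\Phi$ before the batch. So each batch multiplies $\Phi$ by at most $1+s/(k-2)$ in conditional expectation. The claim follows from $k/K\le2\mu$. ∎

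*Proof of Theorem 2(b).* Apply Lemmas 5 and 6 with $k=\alpha$. The assumption $T\ge K^3$ gives $\mu T\ge T/K\ge\sqrt{KT}$. ∎

### 3.2 Arbitrary horizons

In the list construction an action is rarely a head, which limits its average advantage. For short horizons we use weights $\psi_i$ of both signs, which cancel from the viewpoint of anyone who reads few rows. Let $D=\lceil\log_2K\rceil+1$.

**Lemma 7.** *Let $r\ge1$, and let $k\ge8rD^4\ln K$ be an integer. There are planted graphs with the following properties, where the leakage bound holds for every exploration of at most $r$ rows.*

| | Graph | Independence number | Mean | Leakage |
|---|---|---|---|---|
| (i) | directed | $1$ | $\ge6^{-r}/2$ | $\le r$ |
| (ii) | directed | $\le k$ | $\ge1/30$ | $\le36$ |
| (iii) | undirected | $\le k$ | $\ge1/30$ | $\le36r$ |

To withstand more queries, we hide such a graph among random tournaments.

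**Lemma 8.** *Let a planted graph have independence number at most $k$, mean $\mu_0$, and leakage at most $J_0$ for explorations of at most $n$ rows. Given $r\ge1$, put $\zeta=\min\{1,\frac n{er}K^{-1/n}\}$. There is a planted graph with independence number at most $2k$, mean $\frac12\zeta2^{-r/k}\mu_0$, and leakage at most $J_0+1$ for explorations of at most $r$ rows.*

These lemmas are proved in Sections 6.2 and 6.3. Theorem 3(c) follows directly from Lemmas 5 and 7(iii) with $r=m+1$ and $k=\alpha$.

*Proof of Theorem 2(a).* We may assume $K\le T$. Otherwise we use only $T$ actions. The rest get loss 1, are observed by every action, and observe only one another. This does not increase the independence number or help the learner.

Put $r=m+1$. For $\alpha=1$, Lemmas 5 and 7(i) give regret at least $6^{-r}\sqrt{KT/r}/64$, which is $\Omega(e^{-5m}\sqrt{KT})$.

For $\alpha\ge2$, let $k=\lfloor\alpha/2\rfloor\ge\alpha/3$ and
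$$n=\max\Big\{\Big\lfloor\frac k{8D^4\ln K}\Big\rfloor,\ \big\lceil\sqrt{\ln K}\,\big\rceil\Big\}.$$
Apply Lemma 7 for $n$ rows, using (ii) if the first term attains the maximum and (i) otherwise. In both cases, each of $\mu_0$, $1/(J_0+1)$, $K^{-1/n}$ and $n/k$ is at least $e^{-O(\sqrt{\log K})}$.

Since $k/r\ge2^{-r/k}$, Lemma 8 yields mean at least $4^{-r/k}e^{-O(\sqrt{\log K})}$. Finally $4^{-r/k}\ge\frac14e^{-5m/\alpha}$, and Lemma 5 completes the proof. ∎

Theorem 3(b) and the lower bound in Theorem 4 are proved in Sections 6.4 and 6.5.

## 4 Algorithms with Few Queries

We use follow-the-regularized-leader with Tsallis entropy. For $\gamma\in(0,\frac12]$ and $\eta>0$, let $p_t$ be the distribution on $V$ that minimizes
$$\eta\sum_{\tau<t}\langle p,\hat\ell_\tau\rangle-\frac1\gamma\sum_ip(i)^{1-\gamma}.\tag{3}$$
All its coordinates are positive. For nonnegative vectors $\hat\ell_t$ and every action $i^\star$, the standard analysis (Abernethy et al., 2015; Eldowa et al., 2023) gives
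$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i^\star)\big)\le\frac{K^\gamma}{\eta\gamma}+\eta\sum_t\sum_ip_t(i)^{1+\gamma}\hat\ell_t(i)^2.$$
Suppose that $\mathbb E\sum_ip_t(i)^{1+\gamma}\hat\ell_t(i)^2\le M$ in every round. With $\eta=\sqrt{K^\gamma/(\gamma MT)}$, the expectation of the left side is then at most
$$2\sqrt{K^\gamma MT/\gamma}.\tag{4}$$

It remains to construct the estimates. The parameter $\chi\in\{0,1\}$ below decides whether the vertices that the queries fail to cover receive a bandit estimate or are ignored.

> **Algorithm 1.** In each round $t$:
>
> 1. Compute $p_t$ from (3), and play $v_t\sim p_t$.
> 2. Split $V$ into classes $B_d=\{i:2^{-d-1}<p_t(i)\le2^{-d}\}$, for $d\ge0$.
> 3. Run Algorithm 2 with the class containing $v_t$, the distribution $p_t$ and the action $v_t$.
> 4. Set $\hat\ell_t(i)=(w(i)+\chi w'(i))\,\ell_t(i)$. The weights vanish on unobserved actions.

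> **Algorithm 2 (PivotWeights).** Input: a set $B$, a distribution $p$, and the played action $v$.
>
> 1. Set $U\leftarrow B$, $w\leftarrow0$ and $w'\leftarrow0$.
> 2. Repeat $b$ times, stopping before a repetition if $v\notin U$:
>    - Set $S\leftarrow U$. Draw $s$ independent *pivots* from $p(\cdot\mid S)$, and query them as one batch.
>    - For each pivot $u$ in turn, add $1/p(S)$ to $w(i)$ for all $i\in U\cap N(v)$, and then set $U\leftarrow U\setminus N(u)$.
> 3. If $v\in U$, set $w'(v)\leftarrow1/p(v)$. Return $w$ and $w'$.

For the analysis, let the pivots be drawn without early stopping, so that they are independent of $v$. Write $m=bs$. Let $u_j$ be the $j$-th pivot, let $U_j$ be the set $U$ just before $u_j$ is processed, and let $S_j\supseteq U_j$ be the set from which $u_j$ is drawn. Let $U_{m+1}$ be the final set. The output is
$$w(i)=\sum_{j=1}^m\frac{\mathbf 1[i\in U_j,\ v\in S_j,\ v\to i]}{p(S_j)},\qquad w'(i)=\frac{\mathbf 1[v=i,\ i\in U_{m+1}]}{p(i)}.\tag{5}$$
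If $S_j$ is empty, no pivot is drawn and all terms with index $j$ are zero. Both weights vanish when $v\notin B$. We may therefore imagine that Algorithm 1 runs the process in every class, independently of $v_t$.

The first lemma is the key identity. It makes no use of the independence number.

**Lemma 9.** *Let $v\sim p$ be independent of the pivots. For every $i\in B$,*
$$\mathbb Ew(i)=1-\Pr[i\in U_{m+1}],\qquad\mathbb Ew(i)^2\le2\,\mathbb E\sum_{j=1}^m\frac{\mathbf 1[i\in U_j]}{p(S_j)}.$$

The second lemma controls the covering process.

**Lemma 10.** *If the independence number is at most $\alpha$, then:*

*(a) $\mathbb E\,p(U_{m+1})\le\rho\,p(B)$.*

*(b) $\mathbb E\sum_{j\le m}p(U_j)/p(S_j)\le2\alpha\big(1+\ln\frac{p(B)}{\min_{i\in B}p(i)}\big)$.*

*(c) If $s=1$, then $\mathbb E\sum_{j\le m}p(U_j)\le2\alpha\,p(B)$.*

Both lemmas are proved in Section 4.2.

*Proof of Theorem 1.* Take $\gamma=1/\log_2(2K)$, so that $K^\gamma\le2$. Condition on the past and drop the index $t$. Probabilities within a class differ by a factor of at most 2. So for each nonempty class $B$, Lemmas 9 and 10 give
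$$\sum_{i\in B}p(i)\,\mathbb Ew(i)^2\le4\alpha(1+\ln2K),\qquad\sum_{i\in B}p(i)\,\mathbb Ew'(i)^2=\mathbb E|U_{m+1}|\le2\rho|B|.$$
On $B_d$ we have $p(i)^\gamma\le2^{-d\gamma}$, and $\sum_d2^{-d\gamma}\le2/\gamma$. Thus (4) applies with
$$M=O(\alpha\log^2K+\chi\rho K).$$

If $\chi=1$, the estimates are unbiased, because $\mathbb Ew'(i)=\Pr[i\in U_{m+1}]$. Then (4) bounds the regret.

If $\chi=0$, then $\mathbb E\hat\ell(i)\le\ell(i)$ for every $i$. Moreover $\langle p,\ell-\mathbb E\hat\ell\rangle\le\rho$, by Lemma 10(a) summed over the classes. So the regret exceeds (4) by at most $\rho T$. The better choice of $\chi$ gives the stated bound.

When $s=1$, the $j$-th pivot of a class is queried only if $v\in U_j$. This has probability $\mathbb E\,p(U_j)$. By Lemma 10(c), the expected number of queries is at most $2\alpha$. ∎

### 4.1 Undirected graphs and total budgets

*Proof of Theorem 3(a).* Use the single class $B=V$, with $s=1$, $b=\alpha$ and $\hat\ell(i)=w(i)\ell(i)$. Every member of $U_j$ is distinct from, and non-adjacent to, all earlier pivots. So the pivots form an independent set, and $U_{\alpha+1}=\emptyset$. By Lemma 9 the estimates are unbiased.

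Formula (5) for $w$ involves only $U_1,\dots,U_\alpha$. The last pivot therefore need not be queried, and $\alpha-1$ queries suffice.

Since $S_j=U_j$, Lemma 9 also gives
$$\sum_ip(i)^{1+\gamma}\,\mathbb Ew(i)^2\le2\,\mathbb E\sum_j\sum_{i\in U_j}\frac{p(i)}{p(U_j)}\,p(i)^\gamma=2\,\mathbb E\sum_jp(u_j)^\gamma\le2\alpha^{1-\gamma}.$$
The last step is Jensen's inequality for at most $\alpha$ distinct pivots. Now apply (4) with $\gamma=1/(2+\ln(K/\alpha))$, for which $(K/\alpha)^\gamma\le e$. ∎

*Proof of the upper bound in Theorem 4.* Take $s=1$ and $b=K$ in Algorithm 1. Each pivot removes itself, so $U_{m+1}=\emptyset$. The estimates are unbiased and $M=O(\alpha\log^2K)$.

Let $q=\min\{1,Q/(2\alpha T)\}$. Independently in each round, with probability $q$, compute the estimate and divide it by $q$. Otherwise ask no queries and use the zero vector. This preserves unbiasedness, replaces $M$ by $M/q$, and uses at most $Q$ queries in expectation. By (4) the regret is $\tilde O(\sqrt{\alpha T}+\alpha T/\sqrt Q)$. If $\sqrt{KT}$ is smaller, run a bandit algorithm instead. ∎

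### 4.2 The weighting scheme

A vertex is removed from $U$ at most once, so its removal probabilities sum to the probability that it is covered. The pivots reveal no losses. But the played action, when it falls in $S_j$, has the same law as the $j$-th pivot. It can therefore stand in for every pivot at once.

*Proof of Lemma 9.* Let $a_j$ be the $j$-th summand of $w(i)$ in (5), and let $\mathcal F_j$ be generated by $u_1,\dots,u_{j-1}$. Then
$$\mathbb E[a_j\mid\mathcal F_j]=\mathbf 1[i\in U_j]\,\frac{p(\{u\in S_j:u\to i\})}{p(S_j)}=\Pr[i\in U_j\setminus U_{j+1}\mid\mathcal F_j].$$
Summing over $j$ proves the first claim.

Put $H_j=\sum_{l\le j}1/p(S_l)$, which is $\mathcal F_j$-measurable. We have $w(i)^2\le2\sum_ja_j\sum_{l\le j}a_l\le2\sum_ja_jH_j$. By the identity above,
$$\mathbb Ew(i)^2\le2\,\mathbb E\sum_jH_j\,\mathbf 1[i\in U_j\setminus U_{j+1}]\le2\,\mathbb E\sum_l\frac{\mathbf 1[i\in U_l]}{p(S_l)}.\qquad∎$$

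For Lemma 10 we use the weighted form of Turán's theorem due to Motzkin and Straus (1965). In an undirected graph with all self-loops and independence number at most $\alpha$, every nonnegative vector $p$ satisfies $\sum_{u\sim i}p(u)p(i)\ge(\sum_ip(i))^2/\alpha$, where the sum is over ordered pairs. Ignoring the directions of a directed graph at most doubles such a sum. Hence, for every $A\subseteq V$,
$$\sum_{u,i\in A:\ u\to i}p(u)p(i)\ge\frac{p(A)^2}{2\alpha}.\tag{6}$$

*Proof of Lemma 10.* For (a), consider one batch drawn from $S$, and write $\bar p=p(\cdot\mid S)$. Draw $i\sim\bar p$ and put $P=\bar p(\{u:u\to i\})$. The expected fraction of the mass of $S$ that survives the batch is $\mathbb E(1-P)^s\le\mathbb Ee^{-sP}$.

For $y\ge0$, let $a=\Pr[P<y]$. Applying (6) to $\bar p$ and the vertices with $P<y$ gives
$$\mathbb E(y-P)_+\le ya-\frac{a^2}{2\alpha}\le\int_0^1\Big(y-\frac z\alpha\Big)_+dz.$$
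For $x\ge0$ we have $e^{-sx}=\int_0^\infty(y-x)_+\,s^2e^{-sy}\,dy$. Therefore
$$\mathbb Ee^{-sP}\le\int_0^1e^{-sz/\alpha}\,dz=\frac{1-e^{-s/\alpha}}{s/\alpha}\le\frac1{1+s/(2\alpha)},$$
where the last step uses $e^{-x}\ge(2-x)/(2+x)$. Iterating over the $b$ batches proves (a).

Next, since $U_j\subseteq S_j$, inequality (6) gives
$$\mathbb E[p(U_j)-p(U_{j+1})\mid\mathcal F_j]\ge\frac{p(U_j)^2}{2\alpha\,p(S_j)}.$$
When $s=1$, this implies $\mathbb E\,p(U_j)\le(1-\frac1{2\alpha})^{j-1}p(B)$, which proves (c). In general it implies
$$\mathbb E\sum_j\frac{p(U_j)}{p(S_j)}\le2\alpha\,\mathbb E\sum_{j:\,U_j\ne\emptyset}\Big(1-\frac{p(U_{j+1})}{p(U_j)}\Big).$$
A step that empties $U$ contributes 1. Every other step contributes at most $\ln(p(U_j)/p(U_{j+1}))$. These logarithms telescope, which proves (b). ∎

## 5 Beyond Self-Loops

We now allow the loss of the played action to go unobserved. Following Alon et al. (2015), a graph is *observable* if every vertex has an incoming edge. It is *strongly observable* if every vertex has a self-loop or incoming edges from all other vertices.

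### 5.1 Strongly observable graphs

Without queries, this class forces linear regret (Cohen et al., 2016). A single query removes the obstacle.

**Theorem 11.** *For strongly observable graphs, one query followed by $b$ batches of size $s$ suffices for regret $O(\sqrt{\alpha T\log^3K}+\sqrt{\rho KT\log K})$. In particular, one query per round suffices for regret $\tilde O(\sqrt{KT})$.*

*Proof.* Draw $u\sim p$ independently of the played action $v$, and query it. Put $W=V\setminus(N(u)\cup\{u\})$. By strong observability, every member of $W$ has a self-loop. Let $\hat\ell$ be the sum of three nonnegative vectors.

1. The vector with entries $\ell(i)\mathbf 1[v\to i]$. Its mean at $i$ is $\ell(i)\Pr[i\in N(u)]$.
2. The estimate of Algorithm 1 with $\chi=1$, with every class intersected with $W$. Given $u$, its mean at $i$ is $\ell(i)\mathbf 1[i\in W]$.
3. If $u$ has no self-loop, the vector equal to 1 at $u$ and to $(1-\ell(u))\mathbf 1[v\ne u]/(1-p(u))$ elsewhere. It can be computed because every $v\ne u$ observes $u$. Given $u$, its mean at $i$ is $\ell(u)\mathbf 1[i=u]+1-\ell(u)$.

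The third vector is a form of the loss-shifting device of Zimmert and Lattimore (2019). Altogether, $\mathbb E\hat\ell$ equals $\ell$ plus a multiple of the all-ones vector, which does not affect regret. The $p$-weighted second moments of the first and third vectors are at most 1 and 2. So (4) applies with $M=O(\alpha\log^2K+\rho K)$. ∎

### 5.2 Observable graphs

With $K-1$ queries the graph is disclosed, and regret $\tilde O(K^{1/3}T^{2/3})$ is achievable (Alon et al., 2015). No smaller number of queries gives sublinear regret.

**Theorem 12.** *For observable graphs, every learner with $K-2$ queries has regret at least $2^{-K-2}T$.*

*Proof.* Give every action other than 1 a self-loop and loss $1/2$. Fix a secret fair bit $\xi$. In each round, draw a uniformly random nonempty set $A\subseteq V$, add the edges from $A$ to action 1, and set $\ell(1)=(|A|+\xi)\bmod2$.

If the played action is outside $A$, then $\ell(1)$ is unseen. Otherwise the remaining $K-1$ membership bits are independent and fair, and any $K-2$ of them are jointly independent of $\ell(1)$, which is a fair bit. So the law of the learner's observations does not depend on $\xi$.

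The mean loss of action 1 is $1/2\pm g$, with the sign set by $\xi$ and $g=1/(2(2^K-1))$. Averaged over $\xi$, the regret is at least $gT/2$. ∎

## 6 Additional proofs

### 6.1 Proof of Lemma 5

We follow the change-of-measure argument of Auer et al. (2002). Let $\beta=\frac18\min\{1,\sqrt{K/J}\}$, and let $\mathbb P_0$ be the law with fair losses. Under $\mathbb P_i$, the only change is that $\ell_t(i)$ is Bernoulli with mean $\frac12-\beta\psi_i$, where $\psi$ is the current draw.

The density of one round under $\mathbb P_i$ relative to $\mathbb P_0$ is $1+2\beta\psi_i(1-2\ell_t(i))$. Given the seed and the past, the likelihood ratio of the round's observations is therefore $1+X_{t,i}$, where
$$X_{t,i}=2\beta\,\mathbb E_0\big[\psi_i(1-2\ell_t(i))\ \big|\ \text{seed and observations through round }t\big].$$
If $i$ is unobserved, its loss remains an independent fair bit, so $X_{t,i}=0$. If $i$ is observed, the factor $1-2\ell_t(i)$ is a known sign. Conditioning further on all of $\ell_t$ and using Jensen's inequality gives $\sum_{t,i}\mathbb E_0X_{t,i}^2\le4\beta^2J\le K/16$.

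We have $\mathbb E_0X_{t,i}=0$ and $|X_{t,i}|\le\frac14$. Since $-\ln(1+x)\le-x+x^2$ in this range, the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le K/16$ for the laws of the seed and observations.

Let $T_i$ count the plays of $i$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb E_iT_i\le\frac TK+\frac T{\sqrt{32}}\le\frac{3T}4.$$
The action $v_t$ is independent of the current draw. So the regret under $\mathbb P_i$ is at least $\beta\mu(T-\mathbb E_iT_i)$, and its average over $i$ is at least $\beta\mu T/4$. Some realization of the losses and graphs has at least this regret. ∎

### 6.2 Proof of Lemma 7

We need a standard extrapolation fact.

**Lemma 13.** *For $a\in(0,1)$ and an integer $d\ge1$, there are a finitely supported random variable $x\in[a,1]$ and a function $f$ with $|f|\le1$ such that*
$$\Pr[x=1]\ge\tfrac12,\qquad\mathbb E[f(x)x^j]=0\quad(1\le j\le d),\qquad\mathbb Ef(x)\ge\frac12\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^d.$$

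*Proof.* Let $C$ be the Chebyshev polynomial of degree $d$ rescaled to $[a,1]$. It has extreme points $1=y_0>\dots>y_d=a$ with $C(y_l)=(-1)^l$. Let $\lambda_l$ be the Lagrange weights satisfying $g(0)=\sum_l\lambda_lg(y_l)$ for all polynomials $g$ of degree at most $d$. Their signs alternate, so
$$\Lambda:=\sum_l|\lambda_l|=|C(0)|\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^d.$$
Set $\Pr[x=y_l]=|\lambda_l|/(2\Lambda)+\frac12\mathbf 1[l=0]$ and $f(y_l)=\lambda_l/(2\Lambda\Pr[x=y_l])$. Then $\mathbb E[f(x)g(x)]=g(0)/(2\Lambda)$ for all such $g$. ∎

In each construction the vertices receive independent copies $x_i$ of $x$, and $\psi_i=f(x_i)$.

*Part (i).* Take $a=\frac12$ and $d=r$, so that $\mu\ge6^{-r}/2$. Independently for each pair $\{u,i\}$, include:

- only $u\to i$, with probability $1-x_u$;
- only $i\to u$, with probability $1-x_i$;
- both edges otherwise.

The independence number is 1, and the edge $u\to i$ has probability $x_i$. Disclose $x_u$ for every examined $u$. For an unexamined $i\in N(v)$, the likelihood of $x_i$ is $x_i^j(1-x_i)^l$ with $j\ge1$ and $j+l\le r$. Hence $\bar\psi_i=0$. The examined vertices contribute at most $r$.

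*Parts (ii) and (iii).* Take $d=D$ and $a=D^{-2}$, so that the mean is at least $\frac12(\frac{D-1}{D+1})^D\ge\frac1{18}$. For (ii), include each edge $u\to i$ independently with probability $x_i/(2r)$, and call every $i\ne v$ *ordinary*. For (iii), include each undirected edge independently with probability $x_ux_i/(2r)$, disclose $x_u$ for every examined $u$, and call the unexamined vertices ordinary.

Let $i\in N(v)$ be ordinary, and let $j\ge1$ count its incoming edges from other examined vertices. The likelihood of $x_i$ is proportional to $x_i^jg(x_i)$, where $g(x)=\prod_l(1-c_lx)$ with $c_l\ge0$ and $\sum_lc_l\le\frac12$. The coefficient of $x^h$ in $g$ has absolute value at most $2^{-h}$. For $j\le D$, Lemma 13 gives
$$|\mathbb E[f(x)x^jg(x)]|\le\sum_{h>D-j}2^{-h}=2^{j-D},\qquad\mathbb E[x^jg(x)]\ge\tfrac12g(1)\ge\tfrac14.$$
Thus $\bar\psi_i^2\le|\bar\psi_i|\le2^{j-D+2}$. This also holds trivially for $j>D$.

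While $i$ remains ordinary, each new row of another vertex contains $i$ with conditional probability at most $1/(2r)$. Hence $\mathbb E[2^j\mathbf 1[i\text{ is ordinary}]]\le(1+\frac1{2r})^r<2$. The ordinary vertices therefore contribute at most $8K2^{-D}\le4$ in total. The leakage is at most $J'=5$ in (ii), and at most $J'=r+4$ in (iii).

It remains to enforce the independence number. Given the $x_i$, pairs are adjacent independently, each with probability at least $\theta=1/(2rD^4)$. Let $\mathcal E$ be the event that the independence number is at most $k$. Then
$$\Pr[\mathcal E^c]\le(Ke^{-\theta k/2})^{k+1}\le K^{-k-1}\le\min\{1/K,\ 1/100\}.$$
Condition the planted graph on $\mathcal E$. By symmetry the means stay equal, and they are at least $\frac1{18}-\frac1{50}\ge\frac1{30}$. Each posterior mean changes by at most $2\Pr[\mathcal E^c\mid\text{transcript}]$, and the probability of each transcript at most doubles. The new leakage is therefore at most $2(2J'+8K\Pr[\mathcal E^c])\le4J'+16$, which gives both bounds. ∎

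### 6.3 Proof of Lemma 8

Let $(H,\psi)$ be the given planted graph, and put $\delta=\frac12\zeta2^{-r/k}$. Independently, assign each vertex to a set $Z$ with probability $\delta$, and otherwise to a uniformly random one of $X_1,\dots,X_k$.

A vertex in $Z$ keeps its entire row from $H$. A vertex in $X_c$ gets a self-loop and its row in a uniformly random tournament on $X_c$. The independence number is at most $2k$. The new weights are $\psi_i\mathbf 1[i\in Z]$, and their mean is $\delta\mu_0$.

Fix an exploration of at most $r$ rows. We first bound the number of vertices of $Z$ that it examines. For this purpose, disclose $H$ and the assignments of the examined vertices. Suppose that $r_c$ examined vertices lie in $X_c$. An unexamined vertex that appears in one of these tournament rows is not in $Z$. Any other unexamined vertex lies in $Z$ with posterior probability
$$\frac{\delta}{\delta+(1-\delta)\frac1k\sum_c2^{-r_c}}\le2\delta\,2^{r/k}=\zeta,$$
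by convexity. So the probability of examining more than $n$ vertices of $Z$ is at most $\binom rn\zeta^n\le(er\zeta/n)^n\le1/K$.

To bound the leakage, condition instead on all assignments and tournaments, which are independent of $(H,\psi)$. If $v\notin Z$, its row misses $Z$ and the leakage is zero. If $v\in Z$, we have an exploration of $H$ starting at $v$. Truncate it after $n$ rows of $H$. The truncated exploration has leakage at most $J_0$, and its posteriors agree with the original ones unless truncation occurs. Truncation has overall probability at most $1/K$, and the sum defining the leakage never exceeds $K$. ∎

### 6.4 Proof of Theorem 3(b)

Constants in this proof may depend on $\alpha$. Let $k=\alpha-1$, $\kappa=K^{-1/3}/4$ and $\delta=\kappa^2$. Give each vertex an independent type: $Z$ with probability $\delta$, $Y$ with probability $\kappa$, and otherwise a uniformly random one of $X_1,\dots,X_k$. Write $X=\bigcup_cX_c$.

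Make $Y\cup Z$ a clique, and make each $X_c$ a clique. Join each pair in $Y\times X$ independently with probability $\frac12$, and add no other edges. The graph is covered by $\alpha$ cliques. Let $\psi_i=\mathbf 1[i\in Z]$, so that $\mu=\delta$.

An exploration examines at most $k$ vertices, whose types we disclose. The remaining types are conditionally independent. An unexamined vertex can be in $Z$ only if it is adjacent to every examined vertex of $Y\cup Z$ and to no examined vertex of $X$. Under type $Y$ this pattern has likelihood at least $2^{-k}$. So at every stage, an unexamined vertex satisfies
$$\bar\psi_i\le\pi_1:=2^k\delta/\kappa=O(\kappa).$$

Now suppose that $v\in Y$ and that no examined vertex is in $Z$. There are at most $k-1$ queries, so some $X_c$ contains no examined vertex. This type has prior probability at least $1/(2k)$, and it gives the pattern likelihood at least $2^{-k}$. In this case the bound improves to
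$$\bar\psi_i\le\pi_2:=k2^{k+1}\delta=O(\kappa^2).$$

If $v\in X$, its row misses $Z$ and nothing leaks. The remaining leakage has four parts. In the last three we bound $\bar\psi_i^2$ by $\pi_1\bar\psi_i$ or $\pi_2\bar\psi_i$, and use that a sum of posteriors is the conditional expectation of a count.

1. Examined vertices contribute at most $\delta+(\kappa+\delta)k\pi_1=O(\kappa^2)$.
2. Unexamined vertices, when $v\in Z$, contribute at most $\pi_1\cdot\delta\cdot\delta K=O(\kappa^5K)$.
3. Unexamined vertices, when $v\in Y$ and no query hits $Z$, contribute at most $\pi_2\cdot\kappa\cdot\delta K=O(\kappa^5K)$.
4. Suppose that $v\in Y$ and the $j$-th query is the first to hit $Z$. Given the preceding transcript, the hit has probability at most $\pi_2$, independently of the other unexamined types. Summing over $j$, unexamined vertices contribute at most $\pi_1\cdot k\pi_2\cdot\kappa\delta K=O(\kappa^6K)$.

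Since $\kappa^3K\le1$, the leakage is $O(\delta)$. Lemma 5 gives regret $\Omega(\min\{\delta T,\sqrt{\delta KT}\})$. For $T\ge K^2$ this is $\Omega(K^{1/6}\sqrt T)$. ∎

### 6.5 Proof of the lower bound in Theorem 4

Given the baseline $\Omega(\sqrt{\alpha T})$, it suffices to prove $\Omega(\min\{\sqrt{KT},\alpha T/\sqrt Q\})$ when $K\ge16\alpha$.

Use the lists of Section 3.1 with $k=\alpha$, and put $r=\lfloor k/2\rfloor$. Let $\mathcal E$ be the event that, for every choice of $r$ lists, at least $K/64$ vertices lie outside them. Redefine $\psi_i$ as the indicator that $i$ is a head and $\mathcal E$ holds.

We first bound $\mu$. Given that $i$ heads a particular list, the other $K-1$ vertices are uniformly arranged. The number of them in a given list has a nonincreasing probability mass function, whose value at zero is at most $k/K$ by (1). So each list has fewer than $K/(16k)$ members with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ there are at most $k/4$ such lists, and then $\mathcal E$ holds. Hence $\mu\ge k/(4K)$.

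Disclose tails as in Lemma 6. Stop the exploration just before its $r$-th query, or at its end if it asks fewer. At most $r$ lists have been touched. If fewer than $K/64$ vertices are undisclosed, then $\mathcal E$ is known to fail. Otherwise (2) applies. In both cases, the posterior mean of $\psi_v$ at this moment is at most $\pi:=64k/K$.

The event $A$ that an $r$-th query is asked is determined at this moment. The leakage is therefore at most
$$\pi^2+\mathbb E[\psi_v\mathbf 1_A]\le\pi^2+\pi\Pr[A].$$
The expected number of rounds with at least $r$ queries is at most $Q/r$. So Lemma 5 applies with $J=\pi^2T+\pi Q/r$. Since $\mu\ge\pi/256$ and $r\ge\alpha/3$, it gives
$$R_T=\Omega\Big(\min\Big\{\mu T,\ \sqrt{KT},\ \frac{\alpha T}{\sqrt Q}\Big\}\Big).$$
Finally, $\mu T=\Omega(\sqrt{KT})$ for $T\ge K^3$. ∎
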